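# An opponent of one's own making: bounded regret for potential-based orchestration in reinforcement learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Expert policies may be orchestrated by running an adversarial-learning strategy at each state and feeding it advantage functions. The resulting guarantees inherit the $\sqrt T$ of adversarial regret bounds, although the advantage functions are produced by the learner itself. We determine the true growth of the regret for every potential-based strategy whose potential $\Phi$ is positive on $(0,+\infty)$, with no regularity assumption. In particular, the regret is bounded on every discounted Markov decision process if and only if $\Phi$ is integrable at $-\infty$. For $K$ experts and the polynomial potential of exponent $p$, the total regret over an infinite run is at most $K^{1/(p+1)}/(1-\gamma)^2$. This is tight up to a numerical factor when $\gamma\geqslant 1/2$. The fast rate also survives estimation: with no tuning, the last iterate adapts to the bias and to the noise level of the estimates.

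## 1 INTRODUCTION

Jonckheere, Mignacco and Stoltz [2023] learn state-dependent mixtures of $K$ expert policies through a reduction to adversarial learning. If a strategy has adversarial regret $B_{T,K}$, then running it at each state on the advantage functions gives a cumulative value regret of at most $B_{T,K}/(1-\gamma)^2$. Their main examples weight each expert by a potential $\Phi$ of its cumulative advantage. For the polynomial potential, they obtain a regret of order $\sqrt{T\ln K}$, hence an error of order $1/\sqrt T$.

In their analysis, the exponential potential with a constant learning rate is an exception. It has no sublinear adversarial bound, yet it converges at rate $1/T$, by an argument that they could not extend to estimated advantages. One thus seems to have to choose between a fast potential and a robust one.

This raises a question about the whole family. *What regret does a given potential really suffer against the advantage functions that it generates?*

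**Contributions.** First, we show that the polynomial potential has bounded regret (Theorem 1). With the usual exponent $2\ln K$, the factor $B_{T,K}=\sqrt{6T\ln K}$ may be replaced by $\sqrt{\mathrm e}$, and the weights become exactly optimal after finitely many rounds. A lower bound shows that our dependence on $K$, on the exponent and on the horizon is the right one.

Second, we answer the question for general potentials (Theorem 2). The worst-case regret grows like $1+G(T)$, where $G(T)$ solves
$$\int_0^{G(T)}\Phi=(K-1)\int_{-T}^0\Phi .$$
This order is already reached with a single state. The theorem needs no adversarial guarantee, and $\Phi$ may be discontinuous or grow arbitrarily fast.

Third, we prove a last-iterate bound for the polynomial potential under arbitrary estimation errors (Theorem 3). With bias $\varepsilon$ and noise level $\sigma$, both unknown to the learner, the error is of order $(\varepsilon+\sigma/\sqrt T)/(1-\gamma)$ up to a logarithmic factor, plus a $1/T$ term. For this potential, this removes the restriction to Cesàro averages discussed by Jonckheere et al. [2023, Comment 3].

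**Literature review.** Potential-based strategies are due to Hart and Mas-Colell [2001] and Cesa-Bianchi and Lugosi [2003]; the exponent $p=1$ gives regret matching. The best bounds that we know for polynomial potentials run on advantage functions are the $\sqrt T$ bounds of Jonckheere et al. [2023, 2025].

The idea of charging the regret to increases in value comes from the analysis of exponential weights by Agarwal et al. [2021, Section 5.3]. It extends to policy mirror descent with a constant step size [Xiao, 2022], whose behavior Li and Wei [2026] classify according to the mirror map. Growing step sizes yield linear rates [Johnson et al., 2023; Nanda and Chen, 2026]. These step sizes do not come with sublinear adversarial regret, and the analyses do not cover general potentials.

In potential games, regret matching is studied by Anagnostides et al. [2025] and in arXiv:2612.30801. The closest work to ours is that of Dewasurendra and Jayawardhana [2026]. They obtain constant regret for alternating regret matching$^+$ by charging the growth of the regret vector to the increases of the game's potential. Our Lemma 2 is an $\ell_{p+1}$ analogue of that mechanism. The treatment of arbitrary potentials, the lower bounds and the analysis with errors need further arguments. Work on estimated values is discussed in Section 5.3.

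**Notation.** We consider a finite Markov decision process (MDP) with state space $\mathcal S$, rewards in $[0,1]$ and discount factor $\gamma\in(0,1)$. We write
$$h=1/(1-\gamma),\qquad [K]=\{1,\dots,K\},\qquad x_+=\max\{x,0\}.$$
Inequalities between functions are pointwise.

## 2 SETTING AND QUESTION

Fix $K\geqslant2$ expert policies. Let $r(s,k)$ and $P(\cdot|s,k)$ be the mean reward and the law of the next state when expert $k$ acts at $s$. Weights $q=(q(\cdot|s))_{s\in\mathcal S}$ over $[K]$ define a stationary policy, with transition matrix $P_q$ and value function $V_q$. Set
$$Q_q(s,k)=r(s,k)+\gamma\sum_{s'}P(s'|s,k)V_q(s'),\qquad A_q(s,k)=Q_q(s,k)-V_q(s).$$
We denote by $\langle q,f\rangle$ the function $s\mapsto\sum_kq(k|s)f(s,k)$. Then $\langle q,A_q\rangle=0$ and $|A_q|\leqslant h$.

Some weights $q^\star$ maximize $V_q$ at all states simultaneously. We write $V^\star$ and $Q^\star$ for their value functions, so that $V^\star(s)=\max_kQ^\star(s,k)$. Throughout, optimality is meant among orchestrations of the given experts.

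Let $\Delta$ be the smallest positive value of $V^\star(s)-Q^\star(s,k)$, with $\Delta=+\infty$ if there is none. Weights that give no mass to the pairs with a positive gap are optimal.

**Lemma 1** (performance difference lemma; Kakade and Langford, 2002). *For all weights $q,q'$,*
$$V_{q'}-V_q=M_{q'}\langle q',A_q\rangle,\qquad\text{where}\quad M_{q'}=\sum_{j\geqslant0}\gamma^jP_{q'}^j .$$

The matrix $M_{q'}$ has nonnegative entries, row sums equal to $h$, and diagonal entries at least $1$.

**Definition 1.** *A potential is a non-decreasing function $\Phi:\mathbb R\to[0,+\infty)$ that is positive on $(0,+\infty)$.*

> **Box A: Potential-based orchestration**
>
> Start from uniform weights $q_1$ and from $R_0=0$. For rounds $t=1,2,\dots$:
> 1. obtain $A_t=A_{q_t}$ and set $R_t=R_{t-1}+A_t$;
> 2. at each state $s$, take $q_{t+1}(k|s)$ proportional to $\Phi(R_t(s,k))$, or keep $q_t(\cdot|s)$ if these $K$ numbers all vanish.

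We abbreviate $V_t=V_{q_t}$ and $Q_t=Q_{q_t}$, and study
$$\mathrm{Reg}_T(s)=\sum_{t=1}^T\big(V^\star(s)-V_t(s)\big).$$
For given $\Phi$, $K$ and $\gamma$, let $\overline{\mathrm{Reg}}_T$ be the supremum of this quantity over MDPs, experts and states.

## 3 ADVERSARIAL REGRET AND ONE-STEP GAINS

This section concerns a single copy of the strategy. It outputs weights $w_t$ and receives arbitrary vectors $g_t\in\mathbb R^K$, centered so that $\langle w_t,g_t\rangle=0$. Write
$$R_t=\sum_{\tau\leqslant t}g_\tau,\qquad Z_t=\sum_k\Phi(R_{t,k}),\qquad b_t=\langle w_{t+1},g_t\rangle .$$
We call $b_t$ the *one-step gain*. In all cases $\Phi(R_{t,k})=Z_tw_{t+1,k}$, so that
$$\sum_k\Phi(R_{t-1,k})\,g_{t,k}=0,\qquad Z_tb_t=\sum_k\big(\Phi(R_{t,k})-\Phi(R_{t-1,k})\big)g_{t,k}.\tag{1}$$
Every term of the last sum is nonnegative, and $b_t=0$ when $Z_t=0$. Hence $b_t\geqslant0$. This is the monotonicity of weights of Jonckheere et al. [2023, Lemma 4]. The next two lemmas show that the one-step gains also control the regret.

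**Lemma 2** (polynomial potentials). *Let $\Phi(x)=x_+^p$ with $p>0$. Set $c=K^{1/(p+1)}$ and $N_t=\|(R_t)_+\|_{p+1}$. Then*
$$0\leqslant N_t-N_{t-1}\leqslant c\,b_t ,$$
*and $w_{t+1}$ is supported on $\{k:R_{t,k}\geqslant0\}$.*

*Proof.* Comparing $\ell_p$ and $\ell_{p+1}$ gives
$$N_t^p\leqslant Z_t\leqslant cN_t^p.\tag{2}$$
By (1) and Hölder's inequality,
$$N_{t-1}^{p+1}=\sum_k\Phi(R_{t-1,k})R_{t,k}\leqslant N_{t-1}^pN_t,$$
$$N_t^{p+1}=\sum_k\Phi(R_{t,k})R_{t-1,k}+Z_tb_t\leqslant N_t^p\,(N_{t-1}+c\,b_t).$$
This proves both inequalities.

The claim on the support is clear if $N_t>0$. If $N_t=0$, all earlier $N_\tau$ vanish, so the weights have always been uniform. The coordinates of $R_t$ are then nonpositive and sum to $0$, so $R_t=0$. ∎

For a general potential, let $\Psi(x)=\int_0^x\Phi$ for $x\in\mathbb R$. This function is convex and non-decreasing, and it restricts to a bijection of $[0,+\infty)$. For $x\geqslant0$, define
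$$G(x)=\Psi^{-1}\Big((K-1)\int_{-x}^0\Phi\Big).$$
As a composition of concave non-decreasing functions, $G$ is concave and non-decreasing, with $G(0)=0$.

**Lemma 3** (all potentials). *If $|g_{t,k}|\leqslant h$ for all $t$ and $k$, then*
$$\max_kR_{T,k}\leqslant G(hT)+2K\sum_{t=1}^Tb_t .$$

*Proof.* Let $F_t=\sum_k\Psi(R_{t,k})$. Since $\Phi(x)$ is a subgradient of $\Psi$ at $x$, (1) gives
$$0\leqslant F_t-F_{t-1}\leqslant Z_tb_t .\tag{3}$$
For $0\leqslant t\leqslant T$, set
$$m_t=\max_kR_{t,k},\qquad y_t=\Psi^{-1}\Big(F_t+(K-1)\int_{-hT}^0\Phi\Big).$$
The sequence $y_t$ is non-decreasing and starts at $G(hT)$. All coordinates of $R_t$ are at least $-hT$, so $m_t\leqslant y_t$. It therefore suffices to prove that $y_t-y_{t-1}\leqslant2Kb_t$.

By (3),
$$\int_{y_{t-1}}^{y_t}\Phi\leqslant Z_tb_t\leqslant K\,\Phi(m_t)\,b_t .\tag{4}$$
If $\Phi(m_t)=0$, then $y_t=y_{t-1}$. Assume now that $\Phi(m_t)>0$. If $m_t\leqslant y_{t-1}$, the integrand in (4) is at least $\Phi(m_t)$, so $y_t-y_{t-1}\leqslant Kb_t$.

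In the remaining case, $y_{t-1}<m_t\leqslant y_t$, and (4) gives
$$\Phi(y_{t-1})(m_t-y_{t-1})+\Phi(m_t)(y_t-m_t)\leqslant K\,\Phi(m_t)\,b_t .$$
Take $k$ with $R_{t,k}=m_t$. We have $R_{t-1,k}\leqslant y_{t-1}$, so keeping only the $k$-th term in (1) gives
$$\big(\Phi(m_t)-\Phi(y_{t-1})\big)(m_t-y_{t-1})\leqslant K\,\Phi(m_t)\,b_t .$$
Add these two inequalities and divide by $\Phi(m_t)$. ∎

The last lemma is used only in Section 5. It says that the polynomial potential pays a square-root price only for deviations from a fixed vector. Bounds of this type, and the telescoping of the fixed part, go back to Hazan and Kale [2010] for other strategies.

**Lemma 4.** *In the setting of Lemma 2, assume that $p\geqslant2\ln K$. Fix $\mu\in\mathbb R^K$ and let $\zeta_{t,k}=g_{t,k}-\mu_k+\langle w_t,\mu\rangle$. For all $0\leqslant u<T$,*
$$N_T\leqslant N_u+4\max_{u<t\leqslant T}\Big(\max_k\mu_k-\langle w_t,\mu\rangle\Big)+6\Big(p\sum_{t=u+1}^T\|\zeta_t\|_\infty^2\Big)^{1/2}.$$

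*Proof.* Here $p>1$ and $c\leqslant\sqrt{\mathrm e}$. Consider a round with $N_t>0$, and set
$$d_k=\Phi(R_{t,k})-\Phi(R_{t-1,k}),\qquad x_k=\max\{R_{t,k},R_{t-1,k},0\}.$$
By the mean value theorem, $d_k^2\leqslant p\,x_k^{p-1}d_kg_{t,k}$. Lemma 2 gives $\sum_kx_k^{p+1}\leqslant2N_t^{p+1}$. Hölder's inequality and (2) then yield
$$\sum_kx_k^{p-1}\leqslant2c^2N_t^{p-1}\leqslant2c^2Z_t/N_t .$$
By the Cauchy–Schwarz inequality and (1),
$$\|d\|_1^2\leqslant p\Big(\sum_kx_k^{p-1}\Big)Z_tb_t\leqslant2pc^2Z_t^2\,b_t/N_t .$$
Since $\langle w_t,\zeta_t\rangle=0$, we obtain
$$\langle w_{t+1},\zeta_t\rangle=\frac{\langle d,\zeta_t\rangle}{Z_t}\leqslant c\,\|\zeta_t\|_\infty\sqrt{\frac{2pb_t}{N_t}}\leqslant\frac{b_t}2+\frac{pc^2\|\zeta_t\|_\infty^2}{N_t}.$$
Now $b_t=\langle w_{t+1},\zeta_t\rangle+\langle w_{t+1}-w_t,\mu\rangle$. Solving for $b_t$ and applying Lemma 2 gives
$$N_t-N_{t-1}\leqslant2c\,\langle w_{t+1}-w_t,\mu\rangle+2pc^3\|\zeta_t\|_\infty^2/N_t .\tag{5}$$

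Fix $\lambda>0$. If $N_T>\lambda$, let $v$ be the first round after $u$ with $N_v>\lambda$. Then $N_{v-1}\leqslant N_u+\lambda$. Summing (5) over $v\leqslant t\leqslant T$ gives
$$N_T\leqslant N_u+\lambda+2c\max_{u<t\leqslant T}\Big(\max_k\mu_k-\langle w_t,\mu\rangle\Big)+\frac{2pc^3}{\lambda}\sum_{t=u+1}^T\|\zeta_t\|_\infty^2 .$$
This inequality also holds if $N_T\leqslant\lambda$. We conclude by optimizing over $\lambda$, using $2c\leqslant4$ and $8c^3\leqslant36$. ∎

## 4 ORCHESTRATION WITH EXACT ADVANTAGES

### 4.1 The regret bounds

**Theorem 1** (polynomial potentials). *Run Box A with $\Phi(x)=x_+^p$, where $p>0$, and let $c=K^{1/(p+1)}$. For all $s$ and $T$,*
$$\mathrm{Reg}_T(s)\leqslant\frac{c}{(1-\gamma)^2}\qquad\text{and}\qquad V^\star(s)-V_T(s)\leqslant\frac{c}{(1-\gamma)^2\,T}.$$
*The weights $q_{T+1}$ are optimal as soon as $T>ch^2/\Delta$. Conversely,*
$$\sup_T\overline{\mathrm{Reg}}_T\geqslant\frac{\gamma^2}{\mathrm e}\Big(1-\frac1K\Big)^2\frac{c}{(1-\gamma)^2}.$$

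For $p=2\ln K$ we have $c\leqslant\sqrt{\mathrm e}$, so the regret bound depends on none of $T$, $K$ and $|\mathcal S|$. For regret matching, the worst-case total regret is of order $\sqrt K\,h^2$ when $\gamma\geqslant1/2$.

**Theorem 2** (all potentials). *For every potential $\Phi$ and all $T\geqslant1$,*
$$\frac hK\max\{1,G(T)\}\;\leqslant\;\overline{\mathrm{Reg}}_T\;\leqslant\;h\,G(hT)+2Kh^2\;\leqslant\;h^2\big(G(T)+2K\big).$$
*The lower bound holds on a one-state MDP that depends on neither $T$ nor $\Phi$. In particular:*

1. *the regret is bounded on every MDP if and only if $\int_{-\infty}^0\Phi<+\infty$;*
2. *$V_T\to V^\star$ on every MDP if and only if $\Phi(-\infty)/\Phi(+\infty)=0$.*

The linear dependence on $K$ in the upper bound cannot be avoided in general. Indeed, $G=0$ for polynomial potentials, and the lower bound of Theorem 1 becomes linear in $K$ as $p\to0$.

**Example 1.** For $\Phi(x)=\mathrm e^{\eta x}$, we have $G\leqslant(\ln K)/\eta$. This recovers the bound of Agarwal et al. [2021], up to the factor $2K$ in its second term. The logistic function, the softplus function and the indicator of $(0,+\infty)$ also have bounded regret. For $\Phi(x)=x+\sqrt{1+x^2}$, the worst-case regret grows like $\sqrt{\ln T}$.

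**Remark 1.** The two other no-regret strategies of Jonckheere et al. [2023, Examples 4 and 5] do suffer $\sqrt T$. They are exponential weights and greedy projection, with step sizes at most $1/\sqrt t$ when $K=2$. Take one state and rewards $(1/(4\sqrt T),0)$. Up to round $T$, the log-odds of the first strategy and the weights of the second move by at most $1/4$. The worse expert thus keeps a weight of at least $1/4$, and the regret is at least $h\sqrt T/16$.

### 4.2 Proofs of Theorems 1 and 2

**Preparation.** We apply Section 3 at each state, with $g_t=A_t(s,\cdot)$. The one-step gains form a nonnegative function $b_t=\langle q_{t+1},A_t\rangle$. By Lemma 1,
$$V_{t+1}-V_t=M_{q_{t+1}}b_t\geqslant b_t\geqslant0,\qquad\text{hence}\qquad\sum_{t=1}^Tb_t\leqslant h .\tag{6}$$
Lemma 1 also gives
$$\mathrm{Reg}_T=M_{q^\star}\langle q^\star,R_T\rangle\leqslant h\max_{s,k}R_T(s,k).\tag{7}$$
Since the values are non-decreasing, $V^\star-V_T\leqslant\mathrm{Reg}_T/T$.

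**Proof of Theorem 1.** Lemma 2 and (6) give $R_T(s,k)\leqslant N_T(s)\leqslant ch$. The two upper bounds follow from (7).

If $Q^\star(s,k)<V^\star(s)$, then $A_t(s,k)\leqslant V^\star(s)-V_t(s)-\Delta$, and so
$$\sum_{t=1}^TA_t(s,k)\leqslant\mathrm{Reg}_T(s)-T\Delta .\tag{8}$$
This is negative when $T>ch^2/\Delta$. Lemma 2 then gives $q_{T+1}(k|s)=0$, so $q_{T+1}$ is optimal. The lower bound is proved in Appendix A.1. ∎

**Proof of Theorem 2.** The upper bound follows from Lemma 3, (6) and (7), and from $G(hT)\leqslant hG(T)$, which holds by concavity.

For the lower bound, take one state and rewards $(1,0,\dots,0)$. Let $x=\sum_{t\leqslant T}(1-q_t(1))$, which lies in $[1/2,T]$. Then
$$\mathrm{Reg}_T=hx,\qquad R_T(1)=x,\qquad R_T(k)=x-T\quad\text{for }k\geqslant2 .$$
By (3), $F_T\geqslant0$, which means that $x\geqslant G(T-x)$. Moreover,
$$(K-1)\int_{-x}^0\Phi\leqslant(K-1)\Psi(x)\leqslant\Psi\big((K-1)x\big),$$
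so $G(x)\leqslant(K-1)x$. The function $G$ is subadditive, hence
$$G(T)\leqslant G(T-x)+G(x)\leqslant Kx .$$
Since also $Kx\geqslant1$, the lower bound follows.

Finally, $G$ is bounded if and only if $\int_{-\infty}^0\Phi$ is finite, which gives item 1. As $y\to+\infty$, we have $\Psi(y)/y\to\Phi(+\infty)$ and $y^{-1}\int_{-y}^0\Phi\to\Phi(-\infty)$. Therefore $G(T)/T\to(K-1)\Phi(-\infty)/\Phi(+\infty)$, which gives item 2. ∎

### 4.3 Links with policy gradient and linear rates

Jonckheere et al. [2023, Appendix F] ask how their schemes relate to policy-gradient methods. For the polynomial potential, Hölder's inequality shows that $q_{t+1}(\cdot|s)$ maximizes
$$w\longmapsto\langle w,R_t(s,\cdot)\rangle-N_t(s)\,\|w\|_{1+1/p}$$
over the simplex. Representations of this kind are known for regret matching [Farina et al., 2021]. The scheme is thus policy dual averaging with the self-tuned learning rate $1/N_t(s)$. Against a general opponent, this rate may vanish. On a fixed MDP, the proof of Theorem 1 shows that it never falls below $1/(ch)$.

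No potential improves on the order $1/T$ for the last iterate. Appendix A.2 gives, for each $T$, an MDP on which the error is at least $\gamma^2h/(4T)$ whatever $\Phi$. The obstacle is that early advantages are never forgotten. Discounting them, as Brown and Sandholm [2019] do in games, removes it.

**Corollary 1.** *In the setting of Theorem 1, let $\theta=1/(2ch)$ and replace the update of $R_t$ by $R_t=(1-\theta)R_{t-1}+A_t$. Then $V^\star-V_T\leqslant2ch^2(1-\theta)^{T-1}$.*

*Proof.* Since $\Phi$ is homogeneous, this amounts to feeding Box A with $\alpha_tA_t$, where $\alpha_t=(1-\theta)^{1-t}$. Let $e_t=V^\star-V_t$ and $X=\max_s\sum_{t\leqslant T}\alpha_te_t(s)$. Lemma 2, the first part of (6) and a summation by parts give
$$N_T\leqslant c\sum_{t\leqslant T}\alpha_t(e_t-e_{t+1})\leqslant c\,(h+\theta X).$$
As in (7), $X\leqslant h\max_sN_T(s)\leqslant ch^2+X/2$. Hence $\alpha_Te_T\leqslant X\leqslant2ch^2$. ∎

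## 5 ORCHESTRATION WITH ESTIMATED ADVANTAGES

### 5.1 A last-iterate bound

We now run Box A with $\Phi(x)=x_+^p$ and $p=2\ln K$, on estimates $\widetilde A_t$ in place of $A_t$. As in Jonckheere et al. [2023, Lemma 3], the estimates are centered: $\langle q_t,\widetilde A_t\rangle=0$. The errors $\xi_t=\widetilde A_t-A_t$ are otherwise arbitrary. We measure them by
$$D_T=\max_{t\leqslant T}\Big\|\sum_{\tau\leqslant t}\xi_\tau\Big\|_\infty,\qquad W_T=\max_s\Big(\sum_{t\leqslant T}\|\xi_t(s,\cdot)\|_\infty^2\Big)^{1/2}.$$
Let $t_0=\lceil400ph^2\rceil+1$ and
$$\Gamma=\min\Big\{201\,ph^2,\ \ \sqrt{\mathrm e}\;h\Big(1+\sum_{t\leqslant\min\{T,t_0\}}\|\xi_t\|_\infty\Big)\Big\}.$$
The learner uses none of these quantities.

**Theorem 3** (pathwise control). *For every sequence of errors and all $T\geqslant1$,*
$$\|V^\star-V_{T+1}\|_\infty\leqslant\frac hT\Big(2\Gamma+24\sqrt p\;W_T+4D_T\Big).$$
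*If the right-hand side is smaller than $\Delta$, then $q_{T+1}$ is optimal.*

Without errors, this is the last-iterate bound of Theorem 1 up to a numerical factor.

**Corollary 2** (high-probability control). *Assume that the errors are adapted to a filtration $(\mathcal F_t)$, with $\|\xi_t\|_\infty\leqslant\sigma$ and $\|\mathbb E[\xi_t\mid\mathcal F_{t-1}]\|_\infty\leqslant\varepsilon$. Let $T\geqslant1$, $\delta\in(0,1)$ and $L=\ln(2K|\mathcal S|/\delta)$. With probability at least $1-\delta$,*
$$\|V^\star-V_{T+1}\|_\infty\leqslant\frac{4\varepsilon}{1-\gamma}+\frac{40\,\sigma}{1-\gamma}\sqrt{\frac LT}+\frac{804\ln K}{(1-\gamma)^3\,T}.$$
*If $4\varepsilon<(1-\gamma)\Delta$, then almost surely the weights are optimal from some round on.*

### 5.2 Proofs

The values are no longer monotone, so (6) is lost. Write
$$E_t=\|V^\star-V_t\|_\infty,\qquad\overline N_t=\max_sN_t(s).$$
We bound each of these two quantities in terms of the other.

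**Proof of Theorem 3.** *Part 1: the error in terms of $\overline N_T$.* We have $\sum_{t\leqslant T}A_t=R_T-\sum_{t\leqslant T}\xi_t$. Summing Lemma 1 over $t$ gives, for all weights $q$,
$$\Big\|\sum_{t=1}^T(V_q-V_t)-M_q\langle q,R_T\rangle\Big\|_\infty\leqslant hD_T .$$
The choice $q=q^\star$ yields $\mathrm{Reg}_T\leqslant h(\overline N_T+D_T)$.

For $q=q_{T+1}$, Lemma 2 gives $\langle q_{T+1},R_T\rangle\geqslant0$, so $\sum_{t\leqslant T}(V_{T+1}-V_t)\geqslant-hD_T$. The last iterate is thus almost as good as the average of its predecessors. Subtracting the two bounds,
$$E_{T+1}\leqslant h\,(\overline N_T+2D_T)/T .\tag{9}$$

*Part 2: $\overline N_T$ in terms of the errors.* We apply Lemma 4 at state $s$, with $\mu=Q^\star(s,\cdot)$. Since $0\leqslant Q^\star-Q_t\leqslant E_t$,
$$\|\zeta_t\|_\infty\leqslant\|\xi_t(s,\cdot)\|_\infty+E_t,\qquad\max_k\mu_k-\langle q_t(\cdot|s),\mu\rangle\leqslant E_t .$$
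By Minkowski's inequality and $p\geqslant1$, for all $0\leqslant u<T$,
$$\overline N_T\leqslant\overline N_u+6\sqrt p\;W_T+10\sqrt p\,\Big(\sum_{t=u+1}^TE_t^2\Big)^{1/2}.\tag{10}$$

*Part 3: combining the two bounds.* Let $T>t_0$. The sequences $\overline N_t$ and $D_t$ are non-decreasing, so (9) gives
$$\sum_{t=t_0+1}^TE_t^2\leqslant\frac{h^2(\overline N_T+2D_T)^2}{t_0-1}\leqslant\frac{(\overline N_T+2D_T)^2}{400\,p}.$$
We substitute this in (10) with $u=t_0$ and rearrange. With $t_1=\min\{T,t_0\}$,
$$\overline N_T\leqslant2\overline N_{t_1}+12\sqrt p\;W_T+2D_T .\tag{11}$$
This inequality holds trivially when $T\leqslant t_0$.

We bound $\overline N_{t_1}$ in two ways. First, (10) with $u=0$, together with $E_t\leqslant h$ and $t_0\leqslant402ph^2$, gives
$$\overline N_{t_1}\leqslant6\sqrt p\;W_T+201\,ph^2 .$$
Second, the gains $b_t=\langle q_{t+1},\widetilde A_t\rangle$ are nonnegative, so Lemma 1 gives $V_{t+1}-V_t\geqslant b_t-h\|\xi_t\|_\infty$. By Lemma 2,
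$$\overline N_{t_1}\leqslant\sqrt{\mathrm e}\;h\Big(1+\sum_{t\leqslant t_1}\|\xi_t\|_\infty\Big).$$
Thus $\overline N_{t_1}\leqslant\Gamma+6\sqrt p\,W_T$, and (11) yields
$$\overline N_T+2D_T\leqslant2\Gamma+24\sqrt p\;W_T+4D_T .$$
The first claim follows from (9).

For the second claim, consider a pair $(s,k)$ with a positive gap. By (8) and Part 1,
$$R_T(s,k)\leqslant h(\overline N_T+2D_T)-T\Delta .$$
This is negative under the stated condition, so $q_{T+1}(k|s)=0$ by Lemma 2. ∎

**Proof of Corollary 2.** We have $W_T\leqslant\sigma\sqrt T$ and $p\leqslant2L$. The maximal Hoeffding–Azuma inequality and a union bound over $(s,k)$ give $D_T\leqslant\varepsilon T+\sigma\sqrt{2TL}$ with probability at least $1-\delta$. We substitute these bounds in Theorem 3 and use $28\sqrt2\leqslant40$.

For the last claim, take $\delta=1/(T+1)^2$. By the Borel–Cantelli lemma, the right-hand side in Theorem 3 is almost surely smaller than $\Delta$ for all large $T$. ∎

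### 5.3 Comparison to earlier bounds

The rollout estimators of Jonckheere et al. [2023, Section 5], computed at a random fraction $\kappa$ of the states, satisfy the assumptions of Corollary 2 with $\sigma=2h/\kappa$. The last iterate therefore achieves the rate that their Theorem 3 proves for Cesàro averages, up to numerical constants and the $\ln|\mathcal S|$ inside $L$.

Their $1/\sqrt T$ term is proportional to the range of the estimates, so it persists however accurate these are. Ours is proportional to the size of the errors.

Last-iterate guarantees with prescribed step sizes are known for stochastic policy mirror descent [Ju and Lan, 2024] and for natural policy gradient [Barua and Khodadadian, 2026]. The latter work reaches a nearly minimax sample complexity, on which we claim no improvement. What Theorem 3 adds is a pathwise guarantee for a strategy that has no step size and knows none of $T$, $\gamma$, $\sigma$ and $\varepsilon$. We do not know whether the power $(1-\gamma)^{-3}$ in the last term of Corollary 2 is necessary.

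## A LOWER BOUNDS OMITTED FROM SECTION 4

In both constructions, there are $K$ actions and expert $k$ always plays action $k$. There are two absorbing states, $\top$ with reward $1$ and $\bot$ with reward $0$. All other rewards are $0$ unless stated otherwise. Write $H_i=\gamma^{i+1}h$.

At state $0$, expert $1$ moves to $\top$ and the other experts move to $\bot$. Thus $V_1(0)=H_0/K$ and $V^\star(0)=H_0$.

### A.1 The lower bound of Theorem 1

A jump in value travels along a chain, one state per round. At each state, it gives $K-1$ experts a large cumulative advantage. A tiny difference in rewards then forces the whole norm $N_t$ onto one of them.

**The MDP.** Let $n=\lfloor h\rfloor$, let $\delta>0$ be small, and set $u_i=1/K+i\delta$. At each state $i\in[n]$:

- experts $1,\dots,K-1$ move to state $i-1$, and expert $1$ earns the reward $\delta^2$;
- expert $K$ moves to $\top$ with probability $\gamma^iu_i$ and to $\bot$ otherwise, so that $Q_t(i,K)=H_iu_i$ for all $t$.

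Below, $o(1)$ refers to $\delta\to0$ with $K$, $p$ and $\gamma$ fixed. For small $\delta$, expert $1$ is the only optimal expert at the states $0,\dots,n$, and $V^\star(i)=H_i+o(1)$.

**The first rounds.** We show by induction on $i\in\{0,\dots,n\}$ that:

- (a) for $t\leqslant i+1$, we have $V_t(i)\leqslant H_iu_i$ and $V_t(i)=H_i/K+o(1)$;
- (b) for $t\geqslant i+2$, we have $V_t(i)=H_i+o(1)$.

At state $0$, only expert $1$ has a positive cumulative advantage from round $1$ on. This gives (a) and (b) for $i=0$.

Let $i\geqslant1$ and $t\leqslant i$. By (a) at state $i-1$, all the $Q_t(i,k)$ equal $H_i/K+o(1)$. Those with $k<K$ are within $\delta^2$ of one another and are at most $Q_t(i,K)-H_i\delta+\delta^2$.

In round $1$, the weights are uniform, so $A_1(i,k)\leqslant\delta^2-H_i\delta/K<0$ for $k<K$, and therefore $A_1(i,K)>0$. Expert $K$ gets all the weight in round $2$. It keeps this weight up to round $i+1$ included, since in rounds $2,\dots,i$ its advantage is zero and the other advantages are negative. This proves (a), and also $R_i(i,\cdot)=o(1)$.

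In round $i+1$, statement (b) at state $i-1$ gives
$$R_{i+1}(i,k)=H_i(1-1/K)+o(1)\quad\text{for }k<K,\qquad R_{i+1}(i,K)=o(1).\tag{12}$$
Hence $q_{i+2}(K|i)=o(1)$ and $V_{i+2}(i)=H_i+o(1)$. Statement (b) follows from the monotonicity of the values in (6).

**The total regret.** Fix $\delta$ and take $T>\max\{n,\,ch^2/\Delta\}$. By (8), $R_T(i,k)<0$ for all $k\neq1$ and $i\in[n]$. Lemma 2 and (12) then give
$$R_T(i,1)=N_T(i)\geqslant N_{i+1}(i)=(K-1)^{1/(p+1)}H_i(1-1/K)+o(1).$$
We also have $R_T(0,1)\geqslant0$, and the advantages vanish at $\top$. The equality in (7) thus yields
$$\mathrm{Reg}_T(n)\geqslant\sum_{i=1}^n\gamma^{n-i}R_T(i,1)\geqslant n\gamma^{n+1}h\,(1-1/K)(K-1)^{1/(p+1)}+o(1).$$

The map $x\mapsto x(1-x)^{n-1}$ is non-decreasing on $[0,1/n]$, and $1/(n+1)<1/h\leqslant1/n$. Therefore
$$n\gamma^{n-1}/h\geqslant\big(n/(n+1)\big)^n\geqslant1/\mathrm e .$$
Finally, $(K-1)^{1/(p+1)}\geqslant(1-1/K)\,c$. Letting $\delta\to0$ concludes the proof. ∎

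### A.2 No potential beats $1/T$

Fix $T$, and add to $\top$, $\bot$ and $0$ a single state $1$. There, expert $1$ moves to state $0$. Every other expert moves to $\top$ with probability $\gamma(1-1/(2T))$ and to $\bot$ otherwise. Then $V^\star(1)=H_1$, and
$$Q_1(1,1)=H_1/K,\qquad Q_t(1,1)\leqslant H_1,\qquad Q_t(1,k)=H_1\Big(1-\frac1{2T}\Big)\quad\text{for }k\geqslant2 .$$
For $1\leqslant t\leqslant T$ and $k\geqslant2$, it follows that
$$R_t(1,1)-R_t(1,k)\leqslant H_1\Big(\frac1K-1+\frac t{2T}\Big)\leqslant0 .$$
Since $\Phi$ is non-decreasing, expert $1$ has a smallest weight at state $1$ in all rounds up to $T$. In particular $q_T(1|1)\leqslant1/2$, and
$$V^\star(1)-V_T(1)\geqslant\frac12\cdot\frac{H_1}{2T}=\frac{\gamma^2h}{4T}.\qquad∎$$
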